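\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uNN}{u_{\mathrm{NN}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Polynomial Safety Layer of Optimal Depth for Ellipsoidal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned controller can be kept safe by projecting its command onto a set of admissible inputs. We consider projection onto an ellipsoid by a layer that uses only additions and multiplications. Findeisen et al.\ recently constructed such a layer with a feasible output after every block and an error bound that decays at best like \(N^{-1/2}\) in the number \(N\) of blocks. We construct a layer with the same feasibility guarantee and an error bound that decays like \(2^{-N}\). Each block is a single hidden layer of square activations, and no coefficient depends on the proposed command. We also determine the best possible depth. For proposals in the ellipsoid enlarged by a factor \(R\ge2\) and an error of \(\varepsilon\) times the longest semi-axis, depth \(\log_2(R/\varepsilon)+O(1)\) is necessary and sufficient. The additive constant is independent of the dimension and of the ellipsoid. The width is linear in the dimension plus a polylogarithmic term. With fixed coefficients, the earlier layer needs \(\Omega(R/\varepsilon)\) blocks for every admissible choice of its parameters.
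\end{abstract}

\noindent\textbf{Keywords:} safety filters, hard output constraints, projection onto ellipsoids, polynomial neural networks, multiplicative depth

\section{Introduction}
A neural network that commands a physical system has to respect the constraints of that system however well it has been trained. A safety layer achieves this by replacing the proposed command with a nearby admissible one. If the layer only adds and multiplies, it is suited to hardware with fixed latency and to computation on encrypted data. In both settings the depth, that is, the number of successive multiplications, is a scarce resource.

We consider admissible sets that are ellipsoids. \citet[Theorem~1]{findeisen2026} unroll the polynomial penalty iteration of \citet{schlor2025} into a network with square activations. They prove that every block returns a feasible point and bound its distance to the projection. In their convergence result this bound is at best of order \(N^{-1/2}\) after \(N\) blocks, and the exponent deteriorates for elongated ellipsoids and distant proposals. They also report that coefficients fixed in advance were too conservative in their flight simulations. We keep the feasibility guarantee and obtain the rate \(2^{-N}\) for every ellipsoid, with fixed coefficients and one hidden layer per block (Theorem~\ref{thm:main}). The resulting depth is optimal up to an additive absolute constant, jointly in the accuracy and the range of proposals (Theorem~\ref{thm:depth}). Retuning the fixed coefficients of the penalty iteration cannot give such a rate (Proposition~\ref{prop:penalty}).

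Most layers for hard constraints use operations that are not polynomial. Examples are differentiable solvers~\citep{agrawal2019}, radial scaling~\citep{rayen2023} and cone projections~\citep{oh2026}. With divisions and comparisons, projection onto an ellipsoid reduces to a scalar secular equation~\citep{more1983}, which can be solved in \(O(\log\log(1/\varepsilon))\) steps~\citep{ye1992}. Among polynomial methods, compositions of low-degree polynomials approximate the scalar sign and maximum functions at logarithmic depth~\citep{cheon2020,lee2022}. Multivariate Jackson theorems~\citep{newman1964} give degree \(O(1/\varepsilon)\) for Lipschitz maps, but their constants grow with the dimension and they do not provide a small network. Our construction draws on four classical ideas: contour integrals for the zeros of a function~\citep{delves1967}, the trapezoidal rule in a strip~\citep{trefethen2014}, summation of a geometric series by repeated squaring~\citep{goldschmidt1964}, and products of oscillating factors at many scales~\citep{ingham1934}. The lower bound on the depth is a standard application of Bernstein's inequality.

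Section~\ref{sec:layer} builds the layer and proves its guarantees. Section~\ref{sec:depth} determines the optimal depth and compares the layer with the penalty iteration.

\section{Safety layer from averaged projections with feasibility guarantees}\label{sec:layer}
Let \(\mathcal C=\{u\in\mathbb R^n:g(u)\le1\}\), where \(g(u)=(u-v)^\top M(u-v)\) and \(M\succ0\). For a proposal \(\uNN\) we want to approximate
\[
 u^\star=\operatorname*{arg\,min}_{u\in\mathcal C}\|u-\uNN\|
\]
by a point of \(\mathcal C\). The norm is Euclidean. Proposals range over \(\mathcal C_R=\{u:g(u)\le R^2\}\) for a given \(R\ge2\). Write \(M=U\Lambda U^\top\) with \(U\) orthogonal and \(\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\), and let \(\lambda_-\) and \(\lambda_+\) be the extreme eigenvalues. We put
\[
 a=\lambda_-^{-1/2},\qquad \chi=\lambda_+/\lambda_-,\qquad \nu_k=\lambda_k/\lambda_-\in[1,\chi],\qquad w=\Lambda^{1/2}U^\top(\uNN-v).
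\]
Thus \(a\) is the longest semi-axis and \(\|w\|\le R\). We call \(x\) the coordinates of the point \(v+U\Lambda^{-1/2}x\). In these coordinates \(\mathcal C\) is the unit ball. Define
\begin{equation}\label{eq:secular}
 x_k(\mu)=\frac{w_k}{1+\mu\nu_k},\qquad \phi(\mu)=\sum_k x_k(\mu)^2,\qquad
 \psi(\mu)=\mu\phi'(\mu)=-2\sum_k\frac{\mu\nu_k w_k^2}{(1+\mu\nu_k)^3}.
\end{equation}
For \(t>0\), let \(P(t)\) be the coordinates of the projection of \(\uNN\) onto \(\{g\le t\}\). The optimality conditions give
\begin{equation}\label{eq:kkt}
 P(t)=w\quad\text{for }t\ge\|w\|^2,\qquad P(\phi(\mu))=x(\mu)\quad\text{for }\mu\ge0,\ w\ne0 .
\end{equation}
The point we seek is \(P(1)\).

A \emph{square network} of depth \(L\) has \(L\) hidden layers and an affine output. Each neuron squares a real affine function of the preceding layer. The width is the largest number of neurons in a layer. As in \citet{findeisen2026}, the weights may depend on \((v,M)\), and products are formed from \(4\xi\xi'=(\xi+\xi')^2-(\xi-\xi')^2\). Multiplication by one copies a value to the next layer. Complex numbers are stored as pairs of reals, so a complex product costs one layer and a bounded number of neurons. From here on, all constants in \(O(\cdot)\) are absolute.

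\subsection{Averaged projection as a neural network}\label{sec:construction}
The projection \(P(1)\) is not differentiable in the proposal. However, the average of \(P(t)\) against a polynomial weight in \(t\) is a polynomial in the proposal, as the substitution \(t=\phi(\mu)\) shows. We use a weight concentrated near \(t=1\), and each block halves its spread. To evaluate the average with few neurons, we move the integral over \(\mu\) to a complex ray. The weight must therefore remain controlled on a complex sector.

For \(0<\alpha\le\pi/2\), define the sector and the semicircle
\[
 \Sigma=\{re^{-\ii\vartheta}:0\le r\le R^2,\ 0\le\vartheta\le2\alpha\},\qquad
 \Gamma=\{1+e^{\ii\vartheta}:-\pi\le\vartheta\le0\}.
\]
We call a complex polynomial \(\zeta\) a \emph{seed} with parameters \((\alpha,\rho)\) if
\begin{align}
 |\zeta(t)|&\le1 &&\text{on }\Sigma\cup\Gamma,\tag{S1}\\
 |1-\zeta(t)|&\le\rho\,|t-1| &&\text{on }\Sigma,\tag{S2}\\
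 |(t-1)\zeta(t)|&\le\rho\,|1-\zeta(t)| &&\text{on }[0,R^2]\cup\Gamma.\tag{S3}
\end{align}
Corollary~\ref{cor:rate} gives a quadratic seed. Since \(\zeta(1)=1\) by (S2), both
\[
 A_\ell(t)=2^{-\ell}\sum_{p=1}^{2^\ell}\zeta(t)^p\qquad\text{and}\qquad Q_\ell(t)=\frac{1-A_\ell(t)^2}{\pi(t-1)}
\]
are polynomials. The weight after \(\ell\) blocks is \(\im Q_\ell\). Its mass and its spread are described by
\[
 c_\ell=\int_0^{R^2}\im Q_\ell(t)\,dt,\qquad \delta_\ell=2\rho\,2^{-\ell}.
\]
For a layer with \(N\) blocks, choose a number \(T\), a step \(h\) and nodes \(\mu_j\) with
\begin{equation}\label{eq:nodes}
 T\ge5+3\ln R+2N,\qquad h=\frac{\pi\alpha}{T},\qquad
 \mu_j=e^{jh+\ii\alpha/2}\quad(j\in\mathbb Z,\ -T-\ln\chi\le jh\le T).
\end{equation}
There are \(O(T(T+\ln\chi)/\alpha)\) nodes. None of these numbers depends on the proposal.

The first hidden layer computes the squares \(w_k^2\). By~\eqref{eq:secular}, the values \(t_j=\phi(\mu_j)\) and \(\psi_j=\psi(\mu_j)\) are linear in these squares. For each node the network then keeps four complex numbers, initialized as
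\[
 Z=A=\zeta(t_j),\qquad Y=B=\psi_j\,\frac{1-\zeta(t_j)}{t_j-1}.
\]
The quotient is a polynomial in \(t_j\), so no division occurs. One block performs the update
\begin{equation}\label{eq:block}
 Z^+=Z^2,\qquad A^+=\tfrac12A(1+Z),\qquad Y^+=Y(1+Z),\qquad B^+=B+\tfrac12AY
\end{equation}
at every node and copies \(w\). This takes a single hidden layer. By induction, after \(\ell\) blocks we have \(Z=\zeta(t_j)^{2^\ell}\), \(A=A_\ell(t_j)\), \((t_j-1)Y=\psi_j(1-Z)\) and \((t_j-1)B=\psi_j(1-A)\), as polynomial identities in \(t_j\). Hence \((1+A)B/\pi=\psi_jQ_\ell(t_j)\). Two further layers compute this product and then
\begin{equation}\label{eq:readout}
 \hat x_k=w_k\Big(c_\ell+h\sum_j\im\Big[\frac{\mu_j\nu_k}{1+\mu_j\nu_k}\,\psi_jQ_\ell(t_j)\Big]\Big).
\end{equation}
The output after \(\ell\) blocks is
\begin{equation}\label{eq:output}
 u^{(\ell)}=v+\frac{U\Lambda^{-1/2}\hat x}{1+3\delta_\ell}\quad\text{if }\delta_\ell\le\tfrac15,\qquad u^{(\ell)}=v\quad\text{otherwise}.
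\end{equation}
The case distinction is made when the weights are set. If \(\zeta\) and \((1-\zeta)/(t-1)\) are computed at depth \(L_\zeta\), then \(u^{(\ell)}\) is computed at depth at most \(\ell+L_\zeta+4\).

\subsection{Feasibility, projection error and geometric convergence}
The output~\eqref{eq:output} can be read after any block, and each block halves the bound on its error.

\begin{theorem}[Feasibility and geometric projection error]\label{thm:main}
Let \(\zeta\) be a seed with parameters \((\alpha,\rho)\), and choose the nodes as in~\eqref{eq:nodes}. For every \(\uNN\in\mathcal C_R\) and every \(0\le\ell\le N\),
\[
 g(u^{(\ell)})\le1\qquad\text{and}\qquad\|u^{(\ell)}-u^\star\|\le10\,\rho\,a\,2^{-\ell}.
\]
\end{theorem}

\begin{proof}
Fix \(\ell\) and write \(A,Q,c,\delta\) for \(A_\ell,Q_\ell,c_\ell,\delta_\ell\). The claimed bound is \(5\delta a\). If \(\delta>1/5\), it follows from \(\|v-u^\star\|\le a\). If \(w=0\), then \(u^{(\ell)}=v=u^\star\). We therefore assume \(\delta\le1/5\) and \(w\ne0\). Put \(|x|_*=(\sum_kx_k^2/\nu_k)^{1/2}\le\|x\|\). Points with coordinates \(x\) and \(\tilde x\) have distance \(a|x-\tilde x|_*\).

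\emph{Step 1: dependence of the projection on \(t\).} We show that for \(t>0\),
\begin{equation}\label{eq:path}
 |P(t)-P(1)|_*\le|t-1|,\qquad \|P(t)-P(1)\|^2\le|t-1|,\qquad |\langle P(1),P(t)-P(1)\rangle|\le|t-1|.
\end{equation}
For \(\mu\ge0\), let \(\beta_k=\nu_k/(1+\mu\nu_k)\) and \(S=\sum_k\beta_kx_k(\mu)^2=-\phi'(\mu)/2\). Since \(\nu_k\ge1\), we have \(\beta_k/\nu_k\le1/(1+\mu)\le\beta_k\). In particular \(S\ge\phi/(1+\mu)\), and
\[
 |x'(\mu)|_*^2=\sum_k\frac{\beta_k^2x_k^2}{\nu_k}\le\frac{S}{1+\mu}\le\frac{S^2}{\phi}=\Big(\frac{d}{d\mu}\sqrt\phi\Big)^2 .
\]
The function \(\phi\) decreases from \(\|w\|^2\) to zero. Integration and~\eqref{eq:kkt} give \(|P(t)-P(1)|_*\le|\sqrt t-1|\le|t-1|\).

For reals \(\xi,\xi'\) of the same sign, both \((\xi-\xi')^2\) and \(|\xi'(\xi-\xi')|\) are at most \(|\xi^2-\xi'^2|\). Each \(P_k(t)\) has the sign of \(w_k\), and \(|P_k(t)|\) is nondecreasing in \(t\). Summing over \(k\) therefore bounds the last two quantities in~\eqref{eq:path} by \(\big|\|P(t)\|^2-\|P(1)\|^2\big|\). This is at most \(|t-1|\), because \(\|P(t)\|^2=\min(t,\|w\|^2)\).

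\emph{Step 2: the exact average.} Let \(K(t)=\im Q(t)\) for real \(t\), and put \(\bar x=\int_0^{R^2}K(t)P(t)\,dt\). Summing the geometric series and using (S1) and (S3) gives
\[
 |A(t)|\le\min(1,\delta/|t-1|)\qquad\text{on }[0,R^2]\cup\Gamma .
\]
For real \(t\ne1\) we have \(|K(t)|\le|A(t)|^2/(\pi|t-1|)\). Consequently
\begin{equation}\label{eq:moments}
 \int_0^{R^2}|K(t)|\,|t-1|\,dt\le\frac{4\delta}{\pi},\qquad
 \int_0^{R^2}|K(t)|\,|t-1|^{1/2}\,dt\le\frac{16\sqrt\delta}{3\pi}.
\end{equation}
Since \(Q\) is a polynomial, its integral over \([0,2]\) equals its integral over \(\Gamma\). This gives
\[
 c=1-\frac1\pi\re\int_{-\pi}^0A(1+e^{\ii\vartheta})^2\,d\vartheta+\int_2^{R^2}K(t)\,dt,
 \qquad |c-1|\le\Big(1+\frac1{2\pi}\Big)\delta^2\le0.232\,\delta .
\]
Write \(\bar x=cP(1)+d\) with \(d=\int_0^{R^2}K(t)(P(t)-P(1))\,dt\). By~\eqref{eq:path} and~\eqref{eq:moments}, \(|d|_*\le4\delta/\pi\) and
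\[
 \|P(1)+d\|^2\le1+2|\langle P(1),d\rangle|+\|d\|^2\le1+\frac{8\delta}{\pi}+\frac{256\,\delta}{9\pi^2}\le1+5.43\,\delta .
\]
Thus \(\|P(1)+d\|\le1+2.715\,\delta\). Adding the term \((c-1)P(1)\) yields
\begin{equation}\label{eq:average}
 \|\bar x\|\le1+2.95\,\delta,\qquad |\bar x-P(1)|_*\le1.51\,\delta .
\end{equation}

\emph{Step 3: quadrature.} By~\eqref{eq:kkt}, \(\bar x=cw-\int_0^{\|w\|^2}K(t)(w-P(t))\,dt\). The substitution \(t=\phi(\mu)\), \(\mu=e^\tau\), turns this into
\begin{equation}\label{eq:integral}
 \bar x_k=w_k\Big(c+\im\int_{\mathbb R}G_k(\tau)\,d\tau\Big),\qquad
 G_k(\tau)=\frac{\mu\nu_k}{1+\mu\nu_k}\,\psi(\mu)\,Q(\phi(\mu)).
\end{equation}
The function \(G_k\) is analytic on the strip \(0\le\im\tau\le\alpha\). On this strip \(|1+\mu\nu_k|\ge\max(1,|\mu|\nu_k)\) and \(0\le\arg(1+\mu\nu_k)\le\alpha\). Hence the \(k\)th term of \(\phi(\mu)\) has modulus at most \(w_k^2\) and argument in \([-2\alpha,0]\). Since \(2\alpha\le\pi\), we get \(\phi(\mu)\in\Sigma\). On \(\Sigma\), (S1) and (S2) give \(|1-A|\le2^\ell|1-\zeta|\le2^\ell\rho|t-1|\), so \(|Q|\le q:=4^\ell\delta/\pi\). With~\eqref{eq:secular} we obtain
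\begin{equation}\label{eq:decay}
 |G_k(\tau)|\le2q\sum_iw_i^2\,e^{-|\re\tau+\ln\nu_i|}.
\end{equation}
The integral of \(|G_k|\) along any horizontal line in the strip is therefore at most \(4qR^2\). By Cauchy's theorem we may move the integral in~\eqref{eq:integral} to the line \(\im\tau=\alpha/2\).

We now use \citet[Theorem~5.1]{trefethen2014}. Suppose that \(G\) is analytic for \(|\im\tau|<b\), tends to zero uniformly as \(|\tau|\to\infty\) in this strip, and satisfies \(\int|G|\le H\) along every horizontal line in it. Then \(|h\sum_{j\in\mathbb Z}G(jh)-\int_{\mathbb R}G|\le2H/(e^{2\pi b/h}-1)\). For \(G=G_k(\cdot+\ii\alpha/2)\) and \(b=\alpha/2\), this error is at most \(8qR^2/(e^T-1)\le9qR^2e^{-T}\).

Every index \(j\) omitted in~\eqref{eq:nodes} satisfies \(|jh+\ln\nu_i|>T\) for all \(i\). Since \(h<1\), the bound~\eqref{eq:decay} shows that the omitted terms contribute at most \(4qR^2he^{-T}/(1-e^{-h})\le8qR^2e^{-T}\). Comparing~\eqref{eq:readout} with~\eqref{eq:integral} and using \(\|w\|\le R\) gives
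\[
 \|\hat x-\bar x\|\le17qR^3e^{-T}\le\frac{17}{\pi}e^{-5}\delta\le0.05\,\delta .
\]

\emph{Step 4: conclusion.} Together with~\eqref{eq:average}, this gives \(\|\hat x\|\le1+3\delta\), so \(u^{(\ell)}\) is feasible. The scaling in~\eqref{eq:output} moves \(\hat x\) by at most \(3\delta\). Hence \(\|u^{(\ell)}-u^\star\|\le(1.51+0.05+3)\delta a\le5\delta a\).
\end{proof}

A seed of degree two already gives a layer with explicit constants.

\begin{corollary}[An explicit layer]\label{cor:rate}
Let \(\zeta=1-y+y^2\) with \(y=\ii(t-1)/(R^2+1)\), and let \(\alpha=\pi/2\). Then \(u^{(\ell)}\) is computed by a square network of depth \(\ell+4\) and width \(O(n+T(T+\ln\chi))\). For all \(\uNN\in\mathcal C_R\) and \(0\le\ell\le N\), it is feasible and satisfies
\[
 \|u^{(\ell)}-u^\star\|\le16R^2a\,2^{-\ell}.
\]
\end{corollary}

\begin{proof}
Expansion gives, for every complex \(y\),
\begin{equation}\label{eq:identity}
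 |1-y+y^2|^2=1-|y|^2(1-|y|^2)-2|1-y|^2\re y .
\end{equation}
On \(\Sigma\cup\Gamma\) we have \(|y|\le1\) and \(\re y\ge0\), which proves (S1). Next, \(|1-\zeta|=|t-1|\,|1-y|/(R^2+1)\). The factor \(|1-y|\) is at most \(2\) on \(\Sigma\), at least \(1\) for real \(t\), and at least \(R^2/(R^2+1)\) on \(\Gamma\). Thus (S2) and (S3) hold with \(\rho=(R^2+1)^2/R^2\le25R^2/16\), and Theorem~\ref{thm:main} applies. The quotient \((1-\zeta)/(t-1)\) is affine, so all four initial values are available after the second hidden layer. The blocks and the output add \(\ell+2\) layers.
\end{proof}

\begin{remark}[Changing proposals and ellipsoids]
The theorem of \citet{findeisen2026} also allows coefficients that depend on the proposal, and then it needs no prior bound \(R\). The same holds for Corollary~\ref{cor:rate} with \(R=\max(2,\sqrt{g(\uNN)})\). The output differs from \(v\) only if \(R^2\le2^N\), so the nodes for \(T=5+4N\) serve all proposals. In this setting a feasible proposal can also be returned unchanged. No fixed polynomial layer can do that, since a polynomial that fixes \(\mathcal C\) pointwise is the identity. If \(v\) moves or \(M\) is multiplied by a positive scalar, the numbers \(\nu_k\) stay the same, and only the first and last affine maps change.
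\end{remark}

\section{Optimal depth of polynomial safety layers}\label{sec:depth}
Corollary~\ref{cor:rate} reaches the error \(\varepsilon a\) at depth \(\log_2(R^2/\varepsilon)+O(1)\). We first replace \(R^2\) by \(R\) and then show that no further reduction is possible.

\subsection{A seed for a large range of proposals}
The following seed compresses the range \([0,R^2]\) in about \(\log_2R\) layers. Chebyshev polynomials achieve this on the real axis but grow quickly away from it. We offset this growth with additional factors at dyadic scales.

\begin{lemma}[Seed with an absolute constant]\label{lem:seed}
For every \(R\ge2\) there is a seed with \(\rho=O(1)\) and \(1/\alpha=O(\log R)\). The seed and \((1-\zeta)/(t-1)\) are computed by a square network of depth \(\log_2R+O(1)\) and width \(O(\log R)\).
\end{lemma}

\begin{proof}
We construct \(\zeta=F\circ W\) with a polynomial \(F\) that does not depend on \(R\).

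\emph{Step 1: the outer polynomial.} Let \(\mathbb H=\{\omega:|\omega|\le1,\ \im\omega\ge0\}\) and
\[
 F(\omega)=4\omega(1-\omega)(1-y+y^2)^{128},\qquad y=\ii(\tfrac12-\omega)/3 .
\]
Then \(F(0)=0\), \(F(\frac12)=1\) and \(F'(\frac12)\ne0\). On \(\mathbb H\) we have \(|y|\le\frac12\) and \(\re y\ge0\). Since \(4\omega(1-\omega)=1+36y^2\), identity~\eqref{eq:identity} gives \(|F|\le e^{36|y|^2-48|y|^2}\) there. Fix \(0<\eta\le\frac14\) such that \(|F(\omega)|\le\frac12\) for \(|\omega|\le\eta\), and put \(\Omega=\mathbb H\cup\{|\omega|\le\eta\}\). On \(\Omega\) we have \(|F|\le1\), and the only zero of \(1-F\) is the simple zero at \(\frac12\). By compactness there is an absolute constant \(C_F\) with
\begin{equation}\label{eq:outer}
 |(\omega-\tfrac12)F(\omega)|\le C_F\,|\omega|\,|1-F(\omega)|\qquad\text{on }\Omega .
\end{equation}
Fix also a positive integer \(b\) with \(0.85^b\le\eta\).

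\emph{Step 2: a polynomial that decays on a sector.} Put
\[
 J=\lceil\log_2R\rceil+1,\qquad I=J-\lceil\log_2J\rceil,\qquad \alpha=1/(200bJ).
\]
Then \(0\le I<J\) and \(J2^I\le2^J\le2J2^I\). Define \(p_0(s)=1-s\) and \(p_{j+1}=(2p_j-1)^2\), so that \(p_j(\sin^2\theta)=\cos^2(2^j\theta)\). Let
\[
 V=\prod_{j=0}^Jp_j\cdot\prod_{j=0}^Ip_j^{\,2^{I-j}} .
\]
We have \(V(0)=1\), and \(p_j'(0)=-4^j\) gives \(|V'(0)|\le\frac43 4^J+2\cdot4^I\le2\cdot4^J\). All zeros of \(V\) are positive. The smallest is \(\sin^2(\pi2^{-J-1})\in[4^{-J},\,2.5\cdot4^{-J}]\). We claim that
\begin{equation}\label{eq:sector}
 |V(s)|\le\frac1{2\cdot4^J|s|}\qquad\text{for }0<|s|\le\tfrac14,\ |\arg s|\le2\alpha .
\end{equation}
Let \(r=|s|^{1/2}\) and \(\theta=\arcsin\sqrt s\). For \(|z|\le\frac12\), the Taylor series gives \(|\arcsin'z|\le2\) and \(|\arcsin z-z|\le|z|/20\). Hence \(|\im\theta|\le2\alpha r\) and \(0.9r\le\re\theta\le1.1r\). By the double-angle formula,
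\[
 4^{J+1}s\,V(s)=\sin^2(2^{J+1}\theta)\prod_{j=0}^I\big(\cos^2(2^j\theta)\big)^{2^{I-j}} .
\]
Both \(|\sin z|\) and \(|\cos z|\) are at most \(e^{|\im z|}\). The right side, with or without any one of the factors indexed by \(j\), therefore has modulus at most
\[
 \exp(6\cdot2^J|\im\theta|)\le\exp(24\alpha J2^Ir)\le\exp(2^Ir/8).
\]
Choose the integer \(j\ge0\) with \(\frac12\le2^jr<1\). If \(j>I\), the last bound is less than \(2\). If \(j\le I\), then
\[
 |\cos^2(2^j\theta)|=\cos^2(2^j\re\theta)+\sinh^2(2^j\im\theta)\le\cos^2(0.45)+\sinh^2(2\alpha)<e^{-1/8}.
\]
The factor with this index then has modulus at most \(\exp(-2^{I-j}/8)\le\exp(-2^Ir/8)\), which cancels the bound on the remaining factors. This proves~\eqref{eq:sector}.

\emph{Step 3: the inner polynomial.} The location of the zeros shows that \(0<V(\frac38 4^{-J})\le0.85\). Hence there is \(0<\beta<\frac38\) such that
\[
 W(t)=V(4^{-J}\beta t)^b\quad\text{satisfies}\quad W(1)=\tfrac12 .
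\]
Write \(W(t)=\prod_i(1-t/t_i)\), where \(t_i\ge1/\beta>8/3\). From \(W(1)=\frac12\) we get \(\frac12\le\sum_i1/t_i\le\ln2\). Since \(\sum_i1/t_i=|W'(0)|\le2b\beta\), we have \(\beta\ge1/(4b)\). Put \(t_*=3/(4\beta)\le3b\). We show that, with an absolute constant \(C_W\),
\begin{equation}\label{eq:inner}
 W(\Sigma\cup\Gamma)\subset\Omega,\qquad |(t-1)W(t)|\le C_W|W(t)-\tfrac12|\quad\text{on }[0,R^2]\cup\Gamma .
\end{equation}

First let \(t\in\Sigma\) with \(|t|\ge t_*\). Since \(4^J\ge4R^2\), the bound~\eqref{eq:sector} applies and gives \(|W|\le(2\beta|t|)^{-b}\le\min(\eta,2b/|t|)\). Thus \(W\in\Omega\). For real \(t\) we also get \(|(t-1)W|\le2b\le8b|W-\frac12|\).

Next let \(t\in\Sigma\) with \(|t|\le t_*\). Then \(|t/t_i|\le\frac34\le2\cos2\alpha\). Each factor \(1-t/t_i\) therefore has modulus at most one and argument in \([0,4|\im t|/t_i]\). Since \(|\im t|\le2\alpha t_*\le1\), the arguments sum to at most \(4\ln2<\pi\), so \(W\in\mathbb H\). On \([0,t_*]\) the function \(-\ln W\) is convex, with values \(0\) at \(t=0\) and \(\ln2\) at \(t=1\). Hence \(|1-1/(2W)|\ge|1-2^{t-1}|\ge|t-1|/2\), which is the second claim on this interval.

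Finally consider the disc \(|t-1|\le1\). There \(|1-t/t_i|\le1\), \(\re\frac1{t_i-t}\ge\frac1{t_i}\) and \(\frac1{|t_i-t|}\le\frac1{t_i-2}\le\frac4{t_i}\). Integrating \(W'/W=-\sum_i1/(t_i-t)\) along the segment from \(1\) to \(t\in\Gamma\) gives \(\frac12\le|\log(2W(t))|\le4\ln2<3\). The imaginary part of this logarithm is \(\sum_i\arg(1-t/t_i)\ge0\). Thus \(W(\Gamma)\subset\mathbb H\), and on \(\Gamma\) we have \(|2W-1|\ge\min\{|e^z-1|:\frac12\le|z|\le3\}>0\). This completes the proof of~\eqref{eq:inner}.

\emph{Step 4: the seed conditions.} For \(\zeta=F\circ W\), condition (S1) follows from~\eqref{eq:inner}. Combining \eqref{eq:outer} and~\eqref{eq:inner} gives (S3) with the constant \(C_FC_W\). On the disc \(|t-1|\le1\) we have \(|W|\le1\), so Schwarz's lemma gives \(|1-\zeta|\le(1+\max_{|\omega|\le1}|F(\omega)|)\,|t-1|\). On the rest of \(\Sigma\) we have \(|1-\zeta|\le2\le2|t-1|\). This proves (S2).

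\emph{Step 5: the network.} The value \(p_j\) is available at depth \(j\), so a running product gives \(\prod_{j\le J}p_j\) at depth \(J+1\). Repeated squaring gives each \(p_j^{2^{I-j}}\) at depth \(I\). A binary tree multiplies these at most \(J\) values by depth \(I+\lceil\log_2J\rceil=J\). The last product, the power \(b\) and the polynomial \(F\) add \(O(1)\) layers. The width is \(O(J)\). Alongside every intermediate polynomial \(f\) we compute \([f]=(f(t)-f(1))/(t-1)\). This operation is linear, and \([f\tilde f]=f\,[\tilde f]+\tilde f(1)[f]\). Hence \((1-\zeta)/(t-1)=-[\zeta]\) is obtained at the same depth, with a constant factor in the width.
\end{proof}

\subsection{Matching bounds on the depth}
With this seed the layer is optimal among all square networks, for each individual ellipsoid.

\begin{theorem}[Optimal depth]\label{thm:depth}
There is an absolute constant \(C_0\) with the following property. Let \(\mathcal C\) be any ellipsoid, \(R\ge2\) and \(0<\varepsilon\le1/16\). Let \(L^\star\) be the least depth of a square network \(\mathcal S\) such that \(\mathcal S(\uNN)\in\mathcal C\) and \(\|\mathcal S(\uNN)-u^\star\|\le\varepsilon a\) for all \(\uNN\in\mathcal C_R\). Then
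\[
 \log_2(R/\varepsilon)-5\le L^\star\le\log_2(R/\varepsilon)+C_0 .
\]
The upper bound is attained with width \(O\big(n+(\log R)^2\log(R/\varepsilon)\log(\chi R/\varepsilon)\big)\). The lower bound holds for every width, even if feasibility is not required.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} with the seed of Lemma~\ref{lem:seed}, with \(N=\lceil\log_2(10\rho/\varepsilon)\rceil\), and with the smallest \(T\) allowed by~\eqref{eq:nodes}. The depth is \(N+\log_2R+O(1)\), and \(T=O(\log(R/\varepsilon))\). There are \(O(T(T+\ln\chi)\log R)\) nodes, each of width \(O(\log R)\). Handling \(w\) takes \(O(n)\) further neurons per layer.

For the lower bound, let \(\mathcal S\) have depth \(L\), and let \(\hat e\) be a unit eigenvector of \(M\) for \(\lambda_-\). The polynomial \(p(\xi)=\hat e^\top(\mathcal S(v+a\xi\hat e)-v)/a\) has degree at most \(2^L\). On \([-R,R]\) it is within \(\varepsilon\) of \(\max(-1,\min(1,\xi))\). Put \(\Delta=8\varepsilon\le\frac12\) and
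\[
 f(\xi)=\frac{p(\xi+\Delta)-p(\xi)}{\Delta}-\frac12 .
\]
Then \(|f|\le\frac34\) on \([-R,R-\Delta]\), while \(f(1-\Delta)\ge\frac14\) and \(f(1)\le-\frac14\). Hence \(|f'(\xi)|\ge1/(16\varepsilon)\) for some \(\xi\in[\frac12,1]\). Bernstein's inequality~\citep[Chapter~4]{devore1993} states that a polynomial \(f\) of degree at most \(D\) satisfies \(|f'(\xi)|\le D\max_{[\xi_0,\xi_1]}|f|/\sqrt{(\xi-\xi_0)(\xi_1-\xi)}\) for \(\xi_0<\xi<\xi_1\). Here \((\xi+R)(R-\Delta-\xi)\ge(R+1)(R-\frac32)\ge\frac38R^2\). Thus \(1/(16\varepsilon)\le\frac34\sqrt{8/3}\,2^L/R\), which gives \(2^L\ge R/(20\varepsilon)\).
\end{proof}

\subsection{Comparison with the penalty iteration and computational effort}
The layer of \citet{findeisen2026} starts from \(z^{(0)}=v\) and iterates
\begin{equation}\label{eq:penalty}
 z^{(\ell+1)}=z^{(\ell)}-\gamma_\ell\big[z^{(\ell)}-\uNN+2m\,g(z^{(\ell)})^{k_\ell-1}M(z^{(\ell)}-v)\big].
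\end{equation}
Their theorem covers all of \(\mathcal C_R\) with fixed coefficients when \(m\ge(R-1)/(2\lambda_-)\), the exponents \(k_\ell\) are positive integers, and \(0<\gamma_\ell\le[1+(4k_\ell-2)m\lambda_+]^{-1}\). Under these conditions the actual error, and not only its bound, decays slowly.

\begin{proposition}[Error of the penalty layer]\label{prop:penalty}
For every such choice of \(m\), \(k_\ell\) and \(\gamma_\ell\), the proposal \(\uNN=v+a\hat e\) satisfies \(\|z^{(N)}-u^\star\|\ge a(R-1)/(R-1+N)\). An error of at most \(\varepsilon a\) on \(\mathcal C_R\) therefore requires \(N\ge(R-1)(1/\varepsilon-1)\) blocks.
\end{proposition}

\begin{proof}
Here \(u^\star=\uNN\) and \(z^{(\ell)}=v+a(1-d_\ell)\hat e\) with \(d_0=1\). Put \(\bar m=2m\lambda_-\ge R-1\) and, for one step, \(p=2k_\ell-1\). Then~\eqref{eq:penalty} reads
\[
 d^+=(1-\gamma)d+\gamma\bar m(1-d)^p,\qquad 0<\gamma\le1/(1+p\bar m).
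\]
This map preserves \((0,1]\). We claim that \(d^+\ge\bar md/(\bar m+d)\). If \(pd\ge1\), then \(\gamma\le d/(\bar m+d)\), and the claim follows from \(d^+\ge(1-\gamma)d\). If \(pd<1\), Bernoulli's inequality gives \(d^+\ge(1-\gamma(1+p\bar m))d+\gamma\bar m\). The right side is a convex combination of \(d\) and \(\bar m/(1+p\bar m)\), and both are at least \(\bar md/(\bar m+d)\). Thus \(1/d^+\le1/d+1/\bar m\), and \(d_N\ge\bar m/(\bar m+N)\ge(R-1)/(R-1+N)\).
\end{proof}

For example, take \(R=2\) and \(\varepsilon=10^{-3}\). The penalty layer with fixed coefficients needs at least 999 blocks. Corollary~\ref{cor:rate} needs 16 blocks, or 20 hidden layers in total. This saving in depth costs width: for \(\chi=10\) and \(T=40\), each block updates about 670 nodes. For a fixed range and condition number, the total number of neurons is \(O(n\log(1/\varepsilon)+\log^3(1/\varepsilon))\) as \(\varepsilon\to0\), whereas the penalty layer needs at least of order \(1/\varepsilon\). With few inputs and a coarse tolerance, however, the penalty layer remains the smaller network. The constant \(C_0\) obtained from Lemma~\ref{lem:seed} is not optimized, and the quadratic seed is preferable for moderate \(R\). Setting the weights requires an eigendecomposition of \(M\). Like those of \citet{findeisen2026}, our guarantees assume exact arithmetic.

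\section{Conclusion}
We constructed a polynomial safety layer for an ellipsoidal constraint by averaging the projections onto concentric ellipsoids. A feasible output can be read after every block, and each additional hidden layer halves the bound on its distance to the exact projection. The depth \(\log_2(R/\varepsilon)+O(1)\) is the best possible for every ellipsoid in every dimension. The penalty layer with fixed coefficients needs exponentially more blocks for the same worst-case accuracy.

We have not analyzed rounding errors or tested the layer in closed loop. It remains open how small the width can be at optimal depth. Intersections of several ellipsoids are a further open case, since their projections depend on several multipliers and the one-dimensional integral used here is no longer available.

\subsection*{Generative AI use}
This paper, including its proofs, was produced by an AI system. It reports no numerical experiments.

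\end{document}
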